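# Policy Evaluation from Heterogeneous Human Feedback: A Classification of Feedback Formats

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for off-policy evaluation (OPE) from human feedback usually assume that all raters share one reward. When raters differ, the natural target is the policy value averaged over raters. We determine how well this target can be estimated from every feedback format with finitely many answers and positive analytic response probabilities. This covers ratings, comparisons, ties, rankings and multi-question sessions, with or without unknown rater-specific parameters.

Each format has an integer *order* $j$, obtained by linear algebra from a two-item problem. For Lipschitz rewards on any compact metric space, the minimax error with $n$ raters equals an explicit transport cost determined by $j$, up to logarithms and a parametric term. For $\alpha$-Hölder rewards on a connected manifold, $\alpha\le 1$, the feedback error is exactly of order $n^{-1/2+1/(2j\alpha)}$ when $\alpha>1/j$, in every dimension. When $\alpha\le 1/j$, no polynomial rate is possible.

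We compute the orders of the standard formats. A ranking of $M$ items has the same order as $\binom M2$ independent comparisons. Binary ratings and choices with an outside option admit no polynomial rate.

## 1 Introduction

Reinforcement learning from human feedback (RLHF) replaces observed rewards by human judgments. Before a policy is deployed, and in each critic step of an actor-critic method, its value must be estimated from these judgments and from transitions collected by another policy. Li, Ji, Chen and Wang (2024) analyzed this problem for Hölder rewards on a manifold. They concluded that preference data can be as efficient as observed rewards.

Their analysis, like most of the theory, gives every rater the same reward. Real raters disagree, and an evaluator usually wants the value for the average rater. For unstructured alternatives, this average is not identified by anonymous comparisons (Siththaranjan et al., 2024; Shirali et al., 2025; Gölz et al., 2025).

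Two things could help. Rewards vary smoothly, and raters can be asked richer questions. Ouyang et al. (2022), for example, collect rankings of four to nine responses. We ask which formats permit efficient evaluation, and at what rate. There are three difficulties:

1. Each rater gives too little feedback for an individual reward to be learned.
2. Answers are nonlinear in the reward, so averaging answers does not average rewards.
3. A rich format reveals correlations among many items at many distances, and a lower bound must defeat every use of them.

**Our results.** A single integer attached to the format governs the answer.

- For every compact metric space and every two distributions on it, we characterize the minimax error of their mean-reward difference (Theorem 4.2).
- For OPE on a manifold, we find the smoothness threshold $1/j$ and the exact feedback rate above it. The threshold is the same for chosen and logged questions (Theorem 4.5).
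- We compute $j$ for eight standard formats (Theorem 4.6).

The main step is the lower bound. It shows that a query never needs more than two distinct items, however elaborate the format.

### 1.1 Related Work

**Off-policy evaluation with a common reward.** Fitted Q-evaluation (FQE) has been analyzed nonparametrically by Ji et al. (2023) and Wang et al. (2024), and with preference data by Li et al. (2024). Zhu et al. (2023) treat rankings with a linear reward. Jia et al. (2025) and Ren and Xie (2026) treat trajectory-level feedback. Our analysis of the transitions is the standard one (Munos and Szepesvári, 2008; Chen and Jiang, 2019).

**Heterogeneous raters.** Gölz et al. (2025) bound the welfare loss of every method that uses one comparison per rater. With several comparisons, their bound covers a restricted class of methods. Aiyer and Shao (2026) relate repeated comparisons to polynomial approximation of the logit. Our order is a local version of that quantity for general formats. Positive results use response times (Echenique et al., 2026) or linear utilities (Ge et al., 2026). In econometrics, moments of linear random coefficients are identified from derivatives of choice probabilities (Fox et al., 2012; Allen and Rehbeck, 2020).

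**Sources of technique.** Measuring a large difference by adding small ones goes back to Fechner (1860); see also Dzhafarov and Colonius (1999). Lower bounds by moment matching follow Lepski et al. (1999). The frequency count in Lemma D.3 resembles the one used for Onsager's exponent in fluid dynamics (Eyink, 1994).

**Notation.** We write $[M]=\{1,\dots,M\}$, $q(f)=\int f\,dq$ and $\sigma(z)=1/(1+e^{-z})$. For $S\subseteq[M]$, $\mathbf 1_S$ is its indicator vector, and $\mathbf 1=\mathbf 1_{[M]}$. The norm of a signed measure is its total variation. Unless stated otherwise, $c,C>0$ and the constants in $\lesssim$ depend only on the format. Throughout, $n\ge2$.

## 2 Preliminaries

### 2.1 Markov Decision Process

The state-action space $(\mathcal X,\rho)$ is a compact metric space of diameter at most one. The horizon is $H$. Under the target policy $\pi$, the pair $x_h=(s_h,a_h)$ has law $q_h$, and $q_1$ is known. Set
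$$f(s',\pi)=\int f(s',a)\,\pi_{h+1}(da\mid s'),\qquad \mathcal P_hf(x)=\mathbb E[f(s_{h+1},\pi)\mid x_h=x].$$
For each $h$ we observe $K$ independent transitions $(x_{h,k},s'_{h,k})$, with $x_{h,k}$ drawn from an unknown law $\mu_h$.

### 2.2 Raters and Populations

Let
$$\mathcal H=\{r:\mathcal X\to[-1,1]\ :\ |r(x)-r(x')|\le\rho(x,x')\}.$$
A rater has a response type $\theta\in\Theta$ and rewards $r_1,\dots,r_H\in\mathcal H$. A *population* is an arbitrary distribution over raters. Its mean reward is $\bar r_h=\mathbb E r_h$.

Comparisons cannot detect additive constants. We therefore fix a reference pair $x^\circ$ and estimate
$$v^\pi=\sum_{h=1}^H\big(q_h(\bar r_h)-\bar r_h(x^\circ)\big).$$

### 2.3 Feedback Formats

A *format* consists of a number of slots $M$, a finite answer set $\mathcal Y$, and known response probabilities $p_\theta(y\mid z)$ for $z\in[-1,1]^M$.

A query specifies a step $h$ and items $\mathbf x\in\mathcal X^M$, possibly repeated. A fresh rater from the population answers $y$ with probability $p_\theta(y\mid r_h(x_1),\dots,r_h(x_M))$. Only $y$ is observed. We write $P(y\mid\mathbf x)$ for the population average of this probability.

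A session of $k$ questions to one rater is a single query in a larger format. If later questions depend on earlier answers, the slots list all the items in the decision tree.

## 3 Fitted Q-Evaluation with Chained Feedback

**Assumption 3.1 (Response model).** Each $p_\theta(y\mid\cdot)$ is positive and real analytic near $[-1,1]^M$. Its derivatives of each fixed order are bounded on $[-1,1]^M$, uniformly in $\theta$.

Suppose that the slots in $S$ hold an item of reward $a+z$ and the other slots hold an item of reward $a$. We ask how accurately the answer measures $z$.

**Definition 3.2 (Order).** A *score* is a real function $\phi(S,y)$ of $S\subseteq[M]$ and $y\in\mathcal Y$. It has *accuracy* $j$ if, for all $\theta\in\Theta$ and $a\in(-1,1)$,
$$m_\phi(\theta,a,z):=\sum_{S,y}\phi(S,y)\,p_\theta(y\mid a\mathbf 1+z\mathbf 1_S)=z+O(|z|^j)\quad\text{as }z\to0 .$$
The *order* of the format is the largest integer accuracy of any score.

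The zero score has accuracy one. The scores of accuracy $1,2,\dots$ form nested affine subspaces of a finite-dimensional space. If none is empty, they have a common element, and analyticity gives $m_\phi\equiv z$. Reward differences then have bounded unbiased estimates, and the rate $n^{-1/2}$ is attained. **From now on the order $j$ is finite**, and $\phi$ has accuracy $j$.

To *probe* an ordered pair $(x,x')$, draw $S$ uniformly, put $x'$ in the slots of $S$ and $x$ in the rest, and record $Z=2^M\phi(S,y)$. Taylor's theorem, applied to each rater, gives
$$|Z|\le C,\qquad \big|\mathbb EZ-\big(\bar r_h(x')-\bar r_h(x)\big)\big|\le C\rho(x,x')^j. \tag{1}$$

Algorithm 1 is stated for a manifold. It estimates the visitation distributions from the transitions and then sums probes along geodesics.

> **Algorithm 1: FQE with chained feedback**
>
> **Input:** transition data; a finite class $\mathcal N$ of continuous functions into $[-1,1]$; an integer $m$.
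>
> 1. For $h<H$ and $f\in\mathcal N$, let $\widehat{\mathcal P}_hf$ minimize $\sum_k\big(f'(x_{h,k})-f(s'_{h,k},\pi)\big)^2$ over $f'\in\mathcal N$.
> 2. Set $\ell_h(f)=q_1(\widehat{\mathcal P}_1\cdots\widehat{\mathcal P}_{h-1}f)$. Let $\widehat q_h$ minimize $\max_{f\in\mathcal N}|q(f)-\ell_h(f)|$ over distributions $q$. By Carathéodory's theorem it can be taken finitely supported.
> 3. For $i=1,\dots,n$, draw $h$ uniformly and $x\sim\widehat q_h$. Cut a shortest geodesic from $x^\circ$ to $x$ into $m$ equal pieces. Probe the endpoints of a uniformly chosen piece at step $h$, obtaining $Z_i$.
>
> **Output:** $\widehat v^\pi=\frac{Hm}{n}\sum_{i}Z_i$.

## 4 Main Results

We first study the reward alone and drop the index $h$. For known distributions $q,q'$, let
$$R_n(q,q')=\inf\ \sup\ \mathbb E\big|\widehat\Delta-\big(q(\bar r)-q'(\bar r)\big)\big|.$$
The infimum is over procedures that make $n$ adaptive queries and output $\widehat\Delta$. The supremum is over populations.

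**Definition 4.1 (Chain cost).** With $t=n^{-1/(2j)}$, let
$$d_n(x,x')=\inf\sum_{i}\Big(\rho(x_{i-1},x_i)^j+t^{j-1}\rho(x_{i-1},x_i)\Big),$$
where the infimum is over finite chains from $x$ to $x'$. Let $W_n$ be the Wasserstein-1 distance for the metric $d_n$.

**Theorem 4.2 (Mean-reward rate).** *Under Assumption 3.1, for every $(\mathcal X,\rho)$ and all $q,q'$,*
$$c\,\frac{W_n(q,q')}{\log^{j+1}n}\ \le\ R_n(q,q')\ \le\ C\big(W_n(q,q')+n^{-1/2}\big).$$
*The upper bound uses nonadaptive queries with at most two distinct items each.*

*Proof.* See Appendix A. ∎

The constants do not depend on the space, which may be discrete. For example, let $\mathcal X$ be the strings of length $L$, with $\rho$ the Hamming distance divided by $L$. Single edits form the cheapest chains, so
$$d_n=\big(L^{1-j}+n^{-(j-1)/(2j)}\big)\rho .$$
Up to logarithms, the error falls polynomially until it reaches the level $L^{1-j}$.

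We now return to OPE.

**Assumption 4.3 (Hölder rewards on a manifold).** $\mathcal X$ is a closed connected $d$-dimensional Riemannian manifold with geodesic distance $\operatorname{dist}\le1$. Moreover, $\rho=\operatorname{dist}^\alpha$ for some $\alpha\in(0,1]$.

**Assumption 4.4 (Bellman completeness).** For some $L\ge1$, every $\mathcal P_h$ maps the class
$$\mathcal F=\{f:\ |f|\le1,\ |f(x)-f(x')|\le L\rho(x,x')\}$$
into itself.

Write
$$\kappa=\sum_{h=1}^H\sqrt{1+\chi^2(q_h,\mu_h)},\qquad D_\pi=\sum_{h=1}^H q_h\big(\operatorname{dist}(\cdot,x^\circ)\big),\qquad \beta=\frac12-\frac1{2j\alpha}.$$

**Theorem 4.5 (Policy evaluation).** *Suppose Assumptions 3.1 and 4.3 hold.*

**(a)** *If $\alpha>1/j$ and Assumption 4.4 holds, Algorithm 1 with suitable $\mathcal N$ and $m$ satisfies*
$$\mathbb E|\widehat v^\pi-v^\pi|\le C'H\kappa\,K^{-\frac{\alpha}{2\alpha+d}}+CH\,n^{-\beta},$$
*where $C'$ depends on $\mathcal X$, $\alpha$ and $L$.*

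**(b)** *Fix any MDP and policy. Even when both are known, every adaptive procedure has, for some population,*
$$\mathbb E|\widehat v^\pi-v^\pi|\ge\begin{cases}c_\alpha D_\pi\, n^{-\beta},&\alpha>1/j,\\[2pt] c\,D_\pi/\log^{j+1}n,&\alpha\le1/j.\end{cases}$$
*Here $c_\alpha$ depends only on $\alpha$ and the format.*

**(c)** *In the setting of (a), suppose the queries are logged. At each step, $n/H$ of them are drawn independently from an unknown density on $\mathcal X^M$ that is bounded below. Then some estimator satisfies (a) with the second term replaced by $C''H(n/H)^{-2\beta\alpha/(2\alpha+Md)}$. The constant $C''$ also depends on $\mathcal X$ and the density bound.*

*Proof.* See Appendix B. ∎

It remains to compute the order. Let $\langle k\rangle$ be the least odd integer greater than $k$. Different questions in a session are answered independently given the rater.

**Theorem 4.6 (Orders).** *For $k,L\ge1$ and $M\ge2$, the orders are as follows.*

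| | Feedback from one rater | Order $j$ |
|---|---|---|
| 1 | $k$ binary ratings, each positive with probability $\sigma(z_i)$ | $1$ |
| 2 | Logit choice among two items and an outside option of reward $0$ | $1$ |
| 3 | Comparison with ties: win probabilities $\sigma(\pm(z_1-z_2)-\theta)$, with two possible thresholds $\theta>0$ | $1$ |
| 4 | $k$ comparisons; each rater's link is logistic or probit, with slope $1/4$ at zero | $3$ |
| 5 | $k$ Bradley–Terry comparisons | $\langle k\rangle$ |
| 6 | Logit choice of the best of $M$ items | $\langle M-1\rangle$ |
| 7 | Plackett–Luce ranking of $M$ items | $\langle\binom M2\rangle$ |
| 8 | Bradley–Terry comparison of the total rewards of two bundles of $L$ items | $2L+1$ |

*Proof.* See Appendix C. ∎

**(I) Sample complexity of feedback.** Suppose $D_\pi\asymp H$ and the dynamics are known. Above the threshold, error $\varepsilon H$ requires $n\asymp\varepsilon^{-2j\alpha/(j\alpha-1)}$ raters, and this many suffice. The constants do not depend on the dimension. At or below the threshold, $\exp(\Omega(\varepsilon^{-1/(j+1)}))$ raters are needed.

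**(II) Comparison with observed rewards.** If $\alpha(jd-2)\ge d$, then $\beta\ge\alpha/(2\alpha+d)$. With $n\asymp K$ chosen queries, the feedback term is then dominated by the FQE term. In this regime the conclusion of Li et al. (2024) survives arbitrary disagreement among raters. The format matters, however. Their own format, with its zero-reward pair treated as an outside option, is row 2 and admits no polynomial rate.

**(III) Choosing a format.** For Lipschitz rewards, one comparison gives the rate $n^{-1/3}$. A ranking of three gives $n^{-2/5}$, and a ranking of nine gives $n^{-18/37}$. A second comparison from the same rater does not improve the exponent, but a third does. If links are uncertain, as in row 4, no fixed number of comparisons improves it.

## 5 Proof Sketch

**Proof outline for Theorem 4.2.** The upper bound sums probes along near-optimal chains.

For the lower bound, linear duality gives a combination of derivatives of order at most $j$ that changes the mean reward but changes no answer probability on two-valued rewards. We apply it to a randomly shifted square wave whose jumps are smoothed over width $\delta$. Any query sees only two values, except with probability $O(\delta)$.

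The square wave is too steep to be an admissible reward. However, only its first $j$ moments are used. A Fourier expansion reproduces these moments by a signed mixture of admissible rewards of logarithmic total mass. The positive and negative parts of this mixture give two populations that are hard to distinguish.

**Proof outline for Theorem 4.5.** A uniform FQE bound controls $\widehat q_h-q_h$. For the lower bound above the threshold, the highest frequencies dominate the mixture. The perturbations can then be made polynomially small, which removes the logarithms.

**Proof outline for Theorem 4.6.** In rows 5–7, a score is a rational approximation to $\log u$ with prescribed poles. Its accuracy is determined by a quadrature rule. For rankings, the nodes are all fractions $i/m$ with $0<i<m\le M$, counted with multiplicity.

## 6 Conclusion

The order of a feedback format determines whether a population's policy value can be estimated at a polynomial rate. With chosen queries, it also determines the rate.

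The results have limits:

- We do not determine the rate for $\alpha>1$, or claim optimality of the transition term or the logged-data exponent.
- For $\alpha\le1/j$, we prove exponential sample complexity but leave exact non-identifiability open.
- The constants depend on the format.
- The response model fixes each rater's unit of reward and must hold for nearly identical items. This is a substantive assumption for rankings.

## Appendix A. Proof for Theorem 4.2

### Step (i): the upper bound

Note that $t^j=n^{-1/2}$ and $d_n\le2\rho$. Rounding $q,q'$ to a finite $t^j$-net changes the target and $W_n$ by $O(t^j)$. We may therefore assume that both are finitely supported.

Take an optimal coupling. For each pair $(x,x')$ in its support, choose a chain from $x'$ to $x$ of cost at most $d_n(x,x')+t^j$.

Group consecutive hops into blocks, closing a block as soon as its total length reaches $t$. Consider a closed block whose last hop has length $s$. It costs at least $\max(t^j,s^j)$, and its endpoints are at distance at most $t+s$. At most one block remains open, and it has length below $t$. Replacing each block by a single hop gives a chain with
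$$\sum_{\text{hops}}(\rho^j+t^j)\lesssim d_n(x,x')+t^j.$$

Let $\Gamma$ be the sum of point masses at these hops, weighted by the coupling. Then
$$\int(\rho^j+t^j)\,d\Gamma\lesssim W_n+t^j.$$
By telescoping, the increments of $\bar r$ integrate under $\Gamma$ to $q(\bar r)-q'(\bar r)$.

Probe $n$ independent hops drawn from $\Gamma/\|\Gamma\|$, and multiply their average by $\|\Gamma\|$. (If $\Gamma=0$, output zero.) By (1), the bias is at most $C\int\rho^j\,d\Gamma$ and the standard deviation is at most $C\|\Gamma\|t^j$. This proves the upper bound.

### Step (ii): a dual certificate

No score has accuracy $j+1$. Hence the following linear equations in $\phi$ have no common solution:
$$\partial_z^km_\phi(\theta,a,0)=\mathbb 1\{k=1\},\qquad 0\le k\le j,\quad\theta\in\Theta,\quad a\in(-1,1).$$
Since $\phi$ is finite-dimensional, some finite linear combination of these equations reads $0=1$. Thus there are finitely many tuples $(c_l,\theta_l,a_l,k_l)$ with
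$$\sum_lc_l\,\partial_z^{k_l}p_{\theta_l}(y\mid a_l\mathbf 1+z\mathbf 1_S)\Big|_{z=0}=0\quad\text{for all }S,y,\qquad\sum_{l:\,k_l=1}c_l=1. \tag{2}$$

The terms with $k_l=0$ do not depend on $S$. Taking $S=\emptyset$ shows that they sum to zero. We discard them, so that $1\le k_l\le j$.

Fix $\tau_0\in(0,1]$ with two properties. First, $|a_l|+\tau_0\le1$ for all $l$. Second, each $p_{\theta_l}(y\mid\cdot)$ extends holomorphically to a neighborhood of the closed polydisc of radius $2\tau_0$ about $a_l\mathbf 1$.

### Step (iii): two populations

**Lemma A.1.** *Let $g:\mathcal X\to\mathbb R$, $\delta\in(0,1]$, $\tau\in(0,\tau_0]$, and let $J\ge j$ be an integer. For each $\omega\in\mathbb Z$, let $\Lambda(\omega)\ge1/\tau$ bound the $\rho$-Lipschitz constant of $e^{\mathrm i\omega g}$. Put*
$$u(\omega)=\frac{\Lambda(\omega)}{(1+|\omega|)(1+\delta|\omega|)^{j+1}},$$
*and let $B\in[1,\infty)$ satisfy*
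$$B\ \ge\ \sum_{k=1}^j\ \sum_{\omega_1+\dots+\omega_k=\pm1}u(\omega_1)\cdots u(\omega_k).$$
*Then there are two populations whose mean rewards satisfy*
$$\bar r_+-\bar r_-=\varepsilon\sin g,\qquad \varepsilon\ge \frac{c}{J^jB},$$
*and whose answer probabilities satisfy, for all $\mathbf x$ and $y$,*
$$P_\pm(y\mid\mathbf x)\ge c,\qquad|P_+(y\mid\mathbf x)-P_-(y\mid\mathbf x)|\le C\Big(\frac\delta B+\Big(\frac{\tau}{2\tau_0}\Big)^J\Big).$$

*Proof.* **The square wave.** Fix a smooth even probability density supported on $[-1,1]$, and rescale it to $[-\delta,\delta]$. Let $s$ be its convolution with $\mathbb 1\{\cos(\cdot)>0\}$.

Then $s$ is even, $2\pi$-periodic and $[0,1]$-valued. It takes values in $\{0,1\}$ outside a set of length at most $4\delta$ per period. Its Fourier coefficients satisfy
$$|\hat s(\omega)|\lesssim(1+|\omega|)^{-1}(1+\delta|\omega|)^{-j-1},\qquad\hat s(1)\ge\cos(1)/\pi.$$

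Let $\xi$ be uniform on $[0,2\pi]$. For a real function $\Psi(\theta,r)$ that depends smoothly on finitely many values of $r$, define
$$\mathcal L\Psi=\mathbb E_\xi\Big[\sin\xi\ \sum_lc_l\,\partial_z^{k_l}\Psi\big(\theta_l,\ a_l+z\,s(g-\xi)\big)\Big|_{z=0}\Big].$$

For $\Psi=r(x)$, only the terms with $k_l=1$ contribute. Since $s$ is even, (2) gives
$$\mathcal L\Psi=\hat s(1)\sin g(x). \tag{3}$$

Now take $\Psi=p_\theta(y\mid r(x_1),\dots,r(x_M))$. Outside an event of probability at most $M\delta$, the vector $(s(g(x_i)-\xi))_{i\le M}$ equals $\mathbf 1_S$ for some $S$. In that case the sum over $l$ vanishes by (2). The sum is always bounded, so
$$|\mathcal L\Psi|\le C\delta. \tag{4}$$

**Replacing the wave by admissible directions.** Let $\mathcal B$ be the symmetric convex set of real $1$-Lipschitz functions bounded by $\tau$. Fix $l$ and write $k=k_l$. Let $A$ be the $k$-th derivative of $\Psi(\theta_l,\cdot)$ at the constant function $a_l$. It is a symmetric $k$-linear form, which we extend to complex arguments.

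Insert the absolutely convergent expansion
$$s(g-\xi)=\sum_\omega\hat s(\omega)e^{-\mathrm i\omega\xi}e^{\mathrm i\omega g}$$
into each argument of $A$. Averaging against $\sin\xi$ removes all terms except those with $\omega_1+\dots+\omega_k=\pm1$. The term $A[e^{\mathrm i\omega_1g},\dots,e^{\mathrm i\omega_kg}]$ then has a coefficient of modulus at most $\prod_i|\hat s(\omega_i)|$.

The real and imaginary parts of $e^{\mathrm i\omega g}/\Lambda(\omega)$ belong to $\mathcal B$. For $b_1,\dots,b_k\in\mathcal B$, polarization gives
$$A[b_1,\dots,b_k]=\frac{k^k}{2^kk!}\sum_{\eta\in\{\pm1\}^k}\eta_1\cdots\eta_k\,A[b_\eta,\dots,b_\eta],\qquad b_\eta=\frac1k\sum_i\eta_ib_i\in\mathcal B.$$

Summing over $l$ and taking real parts yields a countable representation
$$\mathcal L\Psi=\sum_\iota w_\iota\,\partial_z^{k_\iota}\Psi(\theta_\iota,a_\iota+zb_\iota)\Big|_{z=0},\qquad\sum_\iota|w_\iota|\le CB.$$
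Here $b_\iota\in\mathcal B$, and each $(\theta_\iota,a_\iota,k_\iota)$ comes from the certificate. The weights are real, and the representation does not depend on $\Psi$.

**Replacing derivatives by raters.** Replace each derivative by integration against the measure of Lemma D.2. For $|z|\le1$ we have $a_\iota+zb_\iota\in\mathcal H$. We thus obtain a signed measure $\lambda$ on admissible raters with
$$\|\lambda\|\le N:=CJ^jB.$$
It agrees with $\mathcal L$ on functions affine in $r$. In particular, it has total mass zero and reproduces (3).

Let $\Psi$ be an answer probability. The map $z\mapsto\Psi(\theta_\iota,a_\iota+zb_\iota)$ is holomorphic and bounded by $C$ on the disc of radius $2\tau_0/\tau\ge2$. On $[-1,1]$ it differs from its degree-$J$ Taylor polynomial by at most $C(\tau/2\tau_0)^J$. With (4), this gives
$$\Big|\int\Psi\,d\lambda\Big|\le C\delta+CN(\tau/2\tau_0)^J.$$

The positive and negative parts of $\lambda/N$ have equal mass, at most $1/2$. Complete both to probability measures by adding the same point mass at the rater $(\theta_1,a_1)$. The resulting populations differ by $\lambda/N$. This gives the stated differences, with $\varepsilon=\hat s(1)/N$. Only the finitely many types $\theta_l$ occur, so $P_\pm\ge c$. ∎

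### Step (iv): the lower bound

Let $f$ be $1$-Lipschitz for $d_n$ and vanish at some point. Then $|f|\le2$. Put $g=\arcsin(f/4)$, which is also $1$-Lipschitz for $d_n$. Choose
$$\delta=t^j=n^{-1/2},\qquad\tau=\tau_0,\qquad J=\max(j,\lceil\log_2n\rceil).$$

At two points at distance $\rho$, the values of $e^{\mathrm i\omega g}$ differ by at most
$$\min(2,|\omega|\rho^j)+|\omega|t^{j-1}\rho\ \le\ |\omega|^{1/j}\big(2+(\delta|\omega|)^{1-1/j}\big)\rho .$$
We may therefore take $\Lambda(\omega)=3\tau_0^{-1}(1+|\omega|)^{1/j}(1+\delta|\omega|)$. For each $k\le j$, Lemma D.3 bounds the frequency sum by
$$C\sum_{i\ge0}2^{i(k/j-1)}(1+\delta2^i)^{-j}\lesssim\log n.$$

Apply Lemma A.1 with $B=C\log n$. We obtain two populations with
$$|P_+-P_-|\le Cn^{-1/2},\qquad\bar r_+-\bar r_-=\frac{\varepsilon}{4}f,\qquad\varepsilon\ge\frac{c}{\log^{j+1}n}. \tag{5}$$
By Kantorovich–Rubinstein duality, $f$ can be chosen so that $q(f)-q'(f)=W_n(q,q')$. Lemma D.1 completes the proof. ∎

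## Appendix B. Proof for Theorem 4.5

**Part (a).** Put $\epsilon=K^{-\alpha/(2\alpha+d)}$. The class $\mathcal F$ has a sup-norm $\epsilon$-net $\mathcal N\subset\mathcal F$ with $\log|\mathcal N|\le C'\epsilon^{-d/\alpha}$ (Kolmogorov and Tikhomirov, 1959).

For $f\in\mathcal N$, set $f_h=f$ and $f_i=\widehat{\mathcal P}_if_{i+1}$ for $i<h$. Since $q_{i+1}(f_{i+1})=q_i(\mathcal P_if_{i+1})$, telescoping gives
$$\ell_h(f)-q_h(f)=\sum_{i<h}q_i\big(\widehat{\mathcal P}_if_{i+1}-\mathcal P_if_{i+1}\big).$$
By Cauchy–Schwarz and Lemma D.4, the quantity $e_h=\max_{f\in\mathcal N}|\ell_h(f)-q_h(f)|$ satisfies $\mathbb Ee_h\le C'\kappa\epsilon$.

The law $q_h$ is a candidate in line 2 of the algorithm, and $\bar r_h\in\mathcal F$. Hence
$$|\widehat q_h(\bar r_h)-q_h(\bar r_h)|\le2e_h+2\epsilon.$$
Summing over $h$ gives the first term of the bound.

Now condition on the transitions and take $m=\lceil n^{1/(2j\alpha)}\rceil$. Each probed pair has $\rho\le m^{-\alpha}$. By (1), $\widehat v^\pi$ estimates $\sum_h(\widehat q_h(\bar r_h)-\bar r_h(x^\circ))$ with bias at most $CHm^{1-j\alpha}$ and standard deviation at most $CHm/\sqrt n$. Both are $O(Hn^{-\beta})$.

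**Part (b).** We use raters with $r_1=\dots=r_H$. The transition data have the same law under all populations. Let $f=\operatorname{dist}(\cdot,x^\circ)$.

If $j\alpha\le1$, then $\rho^j\ge\operatorname{dist}$, so $f$ is $1$-Lipschitz for $d_n$. The populations in (5) have values that differ by $\varepsilon D_\pi/4$. Lemma D.1 gives the claim.

If $j\alpha>1$, allow constants to depend on $\alpha$, and choose
$$g=\arcsin(f/2),\qquad\delta=n^{-1/(2j\alpha)},\qquad\tau=\tau_0\,\delta^{\alpha-1/j}.$$
The function $g$ is $1$-Lipschitz for $\operatorname{dist}$, and $\min(2,|\omega|\operatorname{dist})\le2|\omega|^\alpha\rho$. We may take $\Lambda(\omega)=2(1+|\omega|)^\alpha+1/\tau$. Lemma D.3 bounds each frequency sum by
$$C\sum_{i\ge0}\frac{2^{-i}\big(2^{i\alpha}+(i+1)/\tau\big)^j}{(1+\delta2^i)^{j+1}}\ \lesssim\ \delta^{1-j\alpha}+\tau^{-j}\ \lesssim\ \delta^{1-j\alpha}.$$

Take $B=C\delta^{1-j\alpha}$, and a constant $J\ge j$ with $J(\alpha-1/j)\ge j\alpha$. Lemma A.1 gives
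$$|P_+-P_-|\lesssim\delta^{j\alpha}=n^{-1/2}.$$
The two values differ by at least $c\,\delta^{j\alpha-1}D_\pi=c\,n^{-\beta}D_\pi$. Lemma D.1 again gives the claim.

**Part (c).** Put $n'=n/H$ and $s=(n')^{-1/(2\alpha+Md)}$. Fix a step and a query $\mathbf x$. Estimate $P(y\mid\mathbf x)$ by the frequency of $y$ among the logged queries within distance $s$ of $\mathbf x$ in every slot. Use zero if there are none.

The number of such queries is binomial, with mean at least a constant times $n's^{Md}$. On this neighborhood, $P(y\mid\cdot)$ varies by $O(s^\alpha)$. The expected error is therefore
$$O\big(s^\alpha+(n's^{Md})^{-1/2}\big)=O(s^\alpha).$$

Given the transitions, the mean output of Algorithm 1 is a linear combination of answer probabilities with total absolute weight at most $CHm$. Substitute the estimates into this combination. The feedback error is at most $C''Hm(m^{-j\alpha}+s^\alpha)$. Taking $m=\lceil s^{-1/j}\rceil$ gives $C''Hs^{\alpha-1/j}=C''Hs^{2\beta\alpha}$, as claimed. ∎

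## Appendix C. Proof for Theorem 4.6

**Rows 1–3.** Accuracy two requires $\partial_zm_\phi(\theta,a,0)\equiv1$.

In rows 1 and 2, this derivative is a rational function of $e^a$ that vanishes at $e^a=0$. It cannot equal one on an interval.

In row 3, it is $\sigma'(\theta)$ times a constant independent of $\theta$. Since $\sigma'$ is injective on $(0,\infty)$, it cannot equal one for both thresholds.

**Row 4.** A score gives $m_\phi=Q(F(z))$, where $F$ is the rater's link and the polynomial $Q$ does not depend on the link. The choice $Q(s)=4s-2$ has accuracy three.

Any score of higher accuracy has $Q'(1/2)=4$. The two links agree through order two, but their cubic coefficients are $-1/48$ and $-\pi/192$. The cubic coefficient of $Q(F(z))$ therefore cannot vanish for both.

**Row 8.** The functions $m_\phi$ form the span of $1$ and $\tanh(lz/2)$ for $1\le l\le L$. All odd Taylor coefficients of $\tanh$ are nonzero. Accuracy $2L+1$ therefore amounts to
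$$\sum_lc_l\,l^{2i+1}=2\cdot\mathbb 1\{i=0\},\qquad 0\le i<L,$$
which is an invertible Vandermonde system. Higher accuracy adds the equation for $i=L$. The equations for $1\le i\le L$ then force all $c_l=0$, a contradiction.

**Rows 5–7: the span.** Put $u=e^z$ and $w=u-1$, and let $V$ be the space of all functions $m_\phi$. We claim that
$$V=\{Q(w)/D(w):\deg Q\le N\},\qquad D(w)=\prod_{b=1}^N(1+x_bw), \tag{6}$$
with the following nodes $x_b$:

- Row 5: the node $1/2$, repeated $k$ times.
- Row 6: the nodes $i/M$ for $0<i<M$.
- Row 7: the nodes $i/m$ for $0<i<m\le M$, with multiplicity.

In row 5, $V$ consists of the polynomials of degree at most $k$ in $u/(1+u)$. This also holds for adaptive sessions. In row 6, $V$ is spanned by $1$ and the functions $iu/(iu+M-i)$, whose poles are distinct. This proves (6) for both rows.

In row 7, write $V_M$ for $V$. A ranking traces a lattice path through points $(i,l)$, where $i$ and $l$ count the remaining items of weight $u$ and of weight $1$. Its probability is a monomial in $u$ divided by $\prod(iu+l)$, the product being over the points of the path with $i,l\ge1$. The degree of the monomial is at most the number of factors. So $V_M$ is contained in the right side of (6).

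Deleting an item from a Plackett–Luce ranking gives a Plackett–Luce ranking. Hence $V_{M-1}\subseteq V_M$.

For each $0<i<M$, choose a path from $(i,M-i)$ that visits every lattice point on the segment to the origin. Its probability has a pole of order $\gcd(i,M-i)$ at $u=-(M-i)/i$. Elements of $V_{M-1}$, and paths from the other starting points, have a pole of smaller order there.

These $M-1$ functions are thus linearly independent modulo $V_{M-1}$. By induction, $\dim V_M\ge\binom M2+1$, which proves (6).

**Rows 5–7: the order.** By (6), the order is the least $p>N$ for which the coefficient of $w^p$ in $D(w)\log(1+w)$ is nonzero. Since
$$\log(1+w)=\sum_{i\ge0}w^{i+1}\int_0^1(-x)^i\,dx,$$
this coefficient equals
$$\int_0^1(-x)^{p-N-1}\prod_b(x_b-x)\,dx.$$

The nodes are symmetric about $1/2$. For odd $N$, the coefficient with $p=N+1$ therefore vanishes. Let $e\in\{0,1\}$ be the parity of $N$, and set
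$$G(x)=(1-2x)^e\prod_b(1-x/x_b).$$
This function is symmetric about $1/2$. The order equals $\langle N\rangle$ provided that $\int_0^{1/2}G>0$. For row 5 this is immediate.

For the other two rows, put $R_m(x)=\prod_{i=1}^{m-1}(1-mx/i)$.

In row 6, $G=(1-2x)^eR_M$, and
$$\frac{R_M(x+1/M)}{R_M(x)}=-\frac{Mx}{M-1-Mx}\in(-1,0)\qquad\text{for }0<x\le\tfrac12-\tfrac1M,\ \ R_M(x)\ne0.$$
Fix $x\in(0,1/M)$. The values $G(x+i/M)$ with $x+i/M<1/2$ start positive, alternate in sign and strictly decrease in modulus. Their sum is positive. Integrating over $x$ proves the claim.

In row 7, $G=(1-2x)^e\prod_{m=2}^MR_m$. The case $M=2$ is row 5, so let $M\ge3$. On $[0,1/M]$, all the linear factors lie in $[0,1]$. Their slopes sum in modulus to at most
$$2+\sum_{m\le M}m(m-1)\le M^3/2.$$
Thus $G\ge(1-M^3x/2)_+$ on this interval, and $\int_0^{1/M}G\ge M^{-3}$.

Now let $x\in[1/M,1/2]$. If $mx\le1$, then $0\le R_m(x)\le1-m/M$. Otherwise $mx\in[a,a+1]$ for an integer $1\le a\le m-2$, and
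$$|R_m(x)|\le\frac{a!\,(m-1-a)!}{4\,(m-1)!}\le\frac1{4(m-1)}.$$
For $m<M$, the last bound is at most $1-m/M$. Using $(M-2)!\le3M^{M-4}$, we obtain
$$|G(x)|\le\frac{(M-2)!}{4(M-1)M^{M-2}}\le\frac3{4(M-1)M^2}.$$
The interval has length $(M-2)/(2M)$, so $\int_{1/M}^{1/2}|G|<M^{-3}$. Hence $\int_0^{1/2}G>0$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1.** *Suppose two populations satisfy $P_\pm\ge c$ and $|P_+-P_-|\le Cn^{-1/2}$ for all queries and answers, and their targets differ by $\Delta$. Then every adaptive procedure with $n$ queries has expected error at least $c'\Delta$ under one of them. The constant $c'>0$ depends only on $c$, $C$ and $|\mathcal Y|$.*

*Proof.* Given the past, the KL divergence of one answer is at most its $\chi^2$-divergence, which is at most $|\mathcal Y|C^2/(cn)$. By the chain rule, the laws $\mathbb P_\pm$ of the whole transcript have bounded KL divergence. The two risks sum to at least
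$$\Delta\int\min(d\mathbb P_+,d\mathbb P_-)\ge\tfrac{\Delta}{2}e^{-\mathrm{KL}},$$
by the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6). ∎

**Lemma D.2.** *For $1\le k\le J$, there is a signed measure on $[-1,1]$ of norm at most $C_kJ^k$ that integrates every polynomial $Q$ of degree at most $J$ to $Q^{(k)}(0)$.*

*Proof.* Bernstein's polynomial inequality gives
$$\sup_{[-b/2,b/2]}|Q'|\le\frac{2J}{b}\sup_{[-b,b]}|Q|.$$
Iterating yields $|Q^{(k)}(0)|\le C_kJ^k\sup_{[-1,1]}|Q|$. Now apply the Hahn–Banach and Riesz representation theorems. ∎

**Lemma D.3.** *For $u:\mathbb Z\to[0,\infty)$,*
$$\sum_{\omega_1+\dots+\omega_k=\pm1}\ \prod_lu(\omega_l)\ \le\ 2k\sum_{i\ge0}\ \max_{2^i\le1+|\omega|<2^{i+1}}u(\omega)\ \Big(\sum_{1+|\omega|<2^{i+1}}u(\omega)\Big)^{k-1}.$$

*Proof.* Group the tuples by the dyadic block that contains $1+\max_l|\omega_l|$. The largest entry has $k$ possible positions. Given the other entries, it has at most two possible values. ∎

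**Lemma D.4.** *Suppose that for every $f\in\mathcal N$, the function $\mathcal P_hf$ is within $\epsilon$ of $\mathcal N$ in sup norm. Then*
$$\mathbb E\max_{f\in\mathcal N}\|\widehat{\mathcal P}_hf-\mathcal P_hf\|^2_{L^2(\mu_h)}\le3\epsilon^2+C\,\frac{1+\log|\mathcal N|}{K}.$$

*Proof.* For $f,f'\in\mathcal N$, let
$$U=\big(f'(x)-f(s',\pi)\big)^2-\big(\mathcal P_hf(x)-f(s',\pi)\big)^2.$$
Then $|U|\le4$, $\mathbb EU=\|f'-\mathcal P_hf\|_{L^2(\mu_h)}^2$ and $\mathbb EU^2\le16\,\mathbb EU$.

Apply Bernstein's inequality and a union bound. With probability at least $1-2e^{-v}$, all the sample means $\bar U$ satisfy
$$|\bar U-\mathbb EU|\le\tfrac12\mathbb EU+C(\log|\mathcal N|+v)/K.$$
Compare the empirical minimizer with an $\epsilon$-approximation of $\mathcal P_hf$. This bounds every squared error by $3\epsilon^2+4C(\log|\mathcal N|+v)/K$. Integrating the tail over $v$ finishes the proof. ∎
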